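\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pb}{\mbox{\rm (P)}}
\newcommand{\PbT}{\mbox{\rm (P$_T$)}}
\newcommand{\uad}{U_{\rm ad}}
\newcommand{\Kad}{K_{\rm ad}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ma}{\mathbf a}
\DeclareMathOperator{\dv}{div}

\title{Strong Convergence of Box-Constrained Controls in Infinite-Horizon Parabolic Problems with Measurable Data and No Tikhonov Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking problem for a monotone semilinear parabolic equation on an infinite time horizon, in dimension $n\le3$, when the cost has no Tikhonov term. For box constraints we prove that weakly convergent stationary controls of the finite-horizon problems converge strongly. On every bounded time interval they even coincide with their limit outside a set whose measure tends to zero. No continuity of the coefficients, the target or the bounds is needed, and singular arcs are allowed. If the leading coefficients are Lipschitz, the distance between two stationary controls on a unit time interval is bounded by a power of the distance between their adjoint states. This rests on an inequality of Kato type for a fourth-order system. Under a second-order sufficient condition it gives exponential convergence of the controls on bounded time intervals. For constraints on the spatial $L^2$ norm, strong convergence and both estimates hold when the control acts on the whole domain. If an open set is left uncontrolled, strong convergence can fail even for a linear equation.
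\end{abstract}

\noindent\textbf{Key words.} semilinear parabolic equation, infinite horizon, singular controls, strong convergence, H\"older stability, Kato inequality

\smallskip
\noindent\textbf{MSC codes.} 35K58, 49K20, 49K40

\section{Introduction}\label{S1}

This paper concerns the optimal controls of an infinite-horizon tracking problem for a semilinear parabolic equation, with no Tikhonov term in the cost. Casas and Jork \cite{CJ} found second-order sufficient conditions for this problem and used them to estimate the error in the optimal state caused by truncating the horizon. For the controls they obtained weak$^*$ convergence. Our aim is to decide whether the controls converge strongly, and how fast.

With a Tikhonov term, strong convergence is known \cite{CK23,CK26}. Without it, estimates for the controls are usually derived from a bound on the measure of the sets $\{|\bar\varphi|\le\varepsilon\}$, where $\bar\varphi$ is the adjoint state, or from growth of the cost in a norm of the control; see \cite{CT22,CWW,DH,DJV}. Such hypotheses force the control to be bang-bang. Dom\'inguez Corella and Wachsmuth \cite{DW} showed that general arguments cannot go further: only at bang-bang controls does weak convergence of admissible controls always imply strong convergence, and only bang-bang strict minimizers are stable under all linear perturbations of the cost. For ordinary differential equations, singular arcs have been treated under a prescribed switching structure \cite{Fel}. Regularity of the optimal control is of no help in the setting of \cite{CJ}, because every admissible control is optimal for some target, namely its own state.

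We work instead with the equations satisfied by the difference of two stationary controls. The main results are the following. None of them assumes anything about the switching set or the singular set.
\begin{enumerate}
\item For box constraints, under the standing assumptions of \cite{CJ} alone, weakly convergent stationary controls of the finite-horizon problems converge strongly. On bounded time intervals they are equal to their limit outside sets of vanishing measure (Theorem \ref{T4.1}). Moreover, every local solution in the $L^2$ sense is a strong local solution (Theorem \ref{T3.4}).
\item If in addition the leading coefficients are Lipschitz, then on every unit time interval
\[
\|u-\bar u\|_{L^2}\le C\big(\|\varphi-\bar\varphi\|_{L^2}+\|h\|_{L^2}\big)^\theta .
\]
Here $\bar u$ is stationary, $(u,\varphi)$ solves the optimality system with an additional source $h$ in the state equation, and $\theta>0$ depends only on the dimension and the ellipticity bounds (Theorem \ref{T3.2}). Under the second-order condition of \cite{CJ}, the error of the control with horizon $T$ on $(0,S)$ is then $O(e^{-\mu(T-S)})$ (Theorem \ref{T4.2}).
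\item For constraints on the spatial $L^2$ norm, the same results hold if the control acts on the whole domain, except that we do not claim equality outside small sets. The Lipschitz condition is not needed here. If an open set is left uncontrolled, strong convergence can fail for a linear equation, although the second-order condition holds (Theorem \ref{T4.3}).
\end{enumerate}
So the two classes of constraints in \cite{CJ}, which behave alike for the states, behave differently for the controls. Our exponent $\theta$ is small and is not optimized. We leave open the estimate in item 2 for merely measurable leading coefficients, and item 3 for uncontrolled sets of positive measure with empty interior.

For a linear equation, the differences $v$ of the controls and $\psi$ of the adjoint states satisfy
\[
(\partial_t+A)(-\partial_t+A)\psi=v,\qquad v\psi\le0
\]
under box constraints. With the Laplacian in place of this fourth-order operator, Kato's inequality \cite{Kato} would bound the local $L^1$ norm of $v$ linearly by a norm of $\psi$. Here the linear bound is false (Remark \ref{RA.5}), but we prove a H\"older bound for bounded $v$ (Lemma \ref{LA.4}).

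Several ideas come from earlier work. The multiscale argument behind Lemma \ref{LA.4} is inspired by Calder\'on--Zygmund stopping times and by mean porosity \cite{KR}. Lemma \ref{LA.2} is in the spirit of the energy method for dead cores \cite{ADS,Ber}. The positivity of $1-\bar\varphi f''(\bar y)$ near the zeros of $\bar\varphi$ is also used in \cite{FJ}. The proof of Theorem \ref{T3.4} follows the scheme of Brezis and Nirenberg \cite{BN}. Exponential decay in time of perturbations, which we need as an auxiliary step, is known for regularized problems \cite{GSS}.

Section \ref{S2} contains the assumptions, the known results we use, and the equations for the differences. Section \ref{S3} proves the stability theorems, and Section \ref{S4} applies them to the truncation of the horizon. The local estimates on which they rest are proved in Appendix \ref{SA}.

We now state the problem. For $j\in\{1,2\}$ it reads
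\[
\Pb\qquad \min_{u\in\uad^j}J(u):=\frac12\int_0^\infty\!\!\int_\Omega(y_u-y_d)^2\,dx\,dt,
\]
where $y_u$ solves
\begin{equation}\label{E1.1}
\left\{\begin{array}{l}
\partial_ty+Ay+f(y)=g+u\chi_\omega\ \text{ in }Q=\Omega\times(0,\infty),\\
\partial_{n_A}y=0\ \text{ on }\partial\Omega\times(0,\infty),\quad y(0)=y_0\ \text{ in }\Omega.
\end{array}\right.
\end{equation}
With $Q_\omega=\omega\times(0,\infty)$, the set $\uad^j$ consists of those $u\in L^2(Q_\omega)$ with $u(t)\in\Kad^j(t)$ for almost all $t$, where
\begin{align*}
\Kad^1(t)&=\{v\in L^2(\omega):\|v\|_{L^2(\omega)}\le\gamma(t)\},\\
\Kad^2(t)&=\{v\in L^2(\omega):\alpha(\cdot,t)\le v\le\beta(\cdot,t)\text{ a.e. in }\omega\}.
\end{align*}

\section{Assumptions and preliminary results}\label{S2}

The following hypotheses are those of \cite{CJ} and are in force throughout.

\begin{assumption}\label{A2.1}
The set $\Omega\subset\mathbb R^n$, $1\le n\le3$, is open and bounded with Lipschitz boundary, and $\omega\subset\Omega$ is measurable with $|\omega|>0$. We have $A=A_0+a_0$ with $A_0y=-\dv(\ma\nabla y)$. The matrix $\ma=(a_{ij}(x))$ is symmetric, measurable and bounded, and $\ma\xi\cdot\xi\ge\Lambda|\xi|^2$ for some $\Lambda>0$. The function $a_0\in L^\infty(\Omega)$ is nonnegative, and the bilinear form of $A$ is coercive on $H^1(\Omega)$. For connected $\Omega$ this means $a_0\not\equiv0$.
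\end{assumption}

\begin{assumption}\label{A2.2}
We have $f\in C^2(\mathbb R)$, $f'\ge0$, $f(0)=0$, $y_0\in L^\infty(\Omega)$, and $g,y_d\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$, where $2\le p<\infty$ and $p>4/(4-n)$.
\end{assumption}

\begin{assumption}\label{A2.3}
The function $\gamma$ is positive and belongs to $L^1(0,\infty)\cap L^\infty(0,\infty)$. The bounds $\alpha,\beta\in L^2(Q_\omega)\cap L^\infty(Q_\omega)$ satisfy $\alpha\le0\le\beta$ and $\alpha<\beta$ a.e.
\end{assumption}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. For an interval $I$ we put $Q_I=\Omega\times I$ and $W(I)=L^2(I;H^1(\Omega))\cap H^1(I;H^1(\Omega)^*)$, and we abbreviate $Q_T=Q_{(0,T)}$. By Assumption \ref{A2.3},
\begin{equation}\label{E2.1}
\lim_{S\to\infty}\ \sup_{u\in\uad^j}\|u\|_{L^2(\omega\times(S,\infty))}=0.
\end{equation}
The next theorem collects results from \cite[Section 2 and Lemma A.3]{CJ} and \cite[Appendix]{CK23}.

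\begin{theorem}\label{T2.4}
\begin{enumerate}
\item[(i)] For $u\in L^2(Q_\omega)\cap L^p(0,\infty;L^2(\omega))$, equation \eqref{E1.1} has a unique solution $y_u\in W(0,\infty)\cap L^\infty(Q)$, and $u\mapsto y_u$ is of class $C^2$. The norm of $y_u$ is bounded in terms of the norms of $u$, $g$ and $y_0$.
\item[(ii)] If $u_k\in\uad^j$ and $u_k\rightharpoonup u$ in $L^2(Q_\omega)$, then $y_{u_k}\to y_u$ in $L^\infty(Q)\cap L^2(Q)$.
\item[(iii)] For $u\in\uad^j$ and $G\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$, the Neumann problem $-\partial_t\varphi+A\varphi+f'(y_u)\varphi=G$ with $\lim_{t\to\infty}\|\varphi(t)\|=0$ has a unique solution in $W(0,\infty)\cap L^\infty(Q)$. It is bounded in terms of the norm of $G$, uniformly in $u$. For $G=y_u-y_d$ we denote it by $\varphi_u$, and $J'(u)v=\int_{Q_\omega}\varphi_uv$.
\end{enumerate}
\end{theorem}

On a bounded time interval, the solution of the Neumann problem $\partial_tw+Aw=G$, $w(0)=0$, is bounded in a H\"older norm up to the boundary by $C\|G\|_{L^p(L^2)}$; see \cite{DER}. We apply this backward in time to $\varphi_u$ multiplied by a cutoff function of $t$. This gives $\mu_0>0$ and $C$ such that
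\begin{equation}\label{E2.2}
\|\varphi_u\|_{C^{0,\mu_0}(\bar\Omega\times[s,s+1])}\le C\qquad\forall s\ge0,\ \forall u\in\uad^j.
\end{equation}

\subsection{Optimality conditions}

A control $\bar u\in\uad^j$ with state $\bar y$ is an \emph{$L^2$ local solution} if, for some $\varepsilon>0$, it minimizes $J$ among the admissible $u$ with $\|u-\bar u\|_{L^2(Q_\omega)}\le\varepsilon$. It is a \emph{strong local solution} if, for some $\varepsilon>0$, it minimizes $J$ on
\[
\mathcal N_\varepsilon=\{u\in\uad^j:\|y_u-\bar y\|_{L^\infty(Q)}\le\varepsilon\}.
\]
By Theorem \ref{T2.4}, strong local solutions are $L^2$ local solutions, and the latter are \emph{stationary}. This means that $\bar\varphi=\varphi_{\bar u}$ satisfies
\begin{equation}\label{E2.3}
\int_\omega\bar\varphi(t)(v-\bar u(t))\,dx\ge0\qquad\forall v\in\Kad^j(t),\ \text{for a.a. }t.
\end{equation}
It is proved in \cite[Section 3]{CJ} that the second-order sufficient conditions given there imply the existence of $\kappa,\varepsilon>0$ with
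\begin{equation}\label{E2.4}
J(u)\ge J(\bar u)+\frac\kappa2\|y_u-\bar y\|^2_{L^2(Q)}\qquad\forall u\in\mathcal N_\varepsilon.
\end{equation}
We use these conditions only through \eqref{E2.4}. If $f$ is linear, the solution of \Pb{} satisfies \eqref{E2.4} with $\kappa=1$ and any $\varepsilon$.

\subsection{The equations for the differences}

Let $\bar u$ be stationary. We compare it with solutions of a perturbed optimality system, on which no initial or final condition is imposed.

\begin{definition}\label{D2.5}
Let $I\subset(0,\infty)$ be an interval, $h\in L^2(Q_I)$ and $\sigma\in[0,\infty)$. An \emph{$(h,\sigma)$-extremal on $I$} is a triple $(u,y,\varphi)$ with $u\in L^2(\omega\times I)$, $u(t)\in\Kad^j(t)$ a.e., $y\in W(I)\cap L^\infty(Q_I)$ and $\varphi\in W(I)$, such that
\[
\partial_ty+Ay+f(y)=g+h+u\chi_\omega,\qquad
-\partial_t\varphi+A\varphi+f'(y)\varphi=y-y_d+\sigma(y-\bar y)
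\]
with homogeneous Neumann conditions, and such that $(u,\varphi)$ satisfies \eqref{E2.3} on $I$.
\end{definition}

The parameter $\sigma$ is needed only in Theorem \ref{T3.4}. Given an extremal, we always write
\[
v=(u-\bar u)\chi_\omega,\qquad z=y-\bar y,\qquad \psi=\frac{\varphi-\bar\varphi}{1+\sigma},\qquad q=\frac{\bar\varphi}{1+\sigma}.
\]
Subtraction gives
\begin{equation}\label{E2.5}
\partial_tz+A_0z+c_1z=v+h,\qquad -\partial_t\psi+A_0\psi+c_2\psi=bz,
\end{equation}
where
\[
c_1=a_0+\int_0^1f'(\bar y+sz)\,ds,\qquad c_2=a_0+f'(y),\qquad b=1-q\int_0^1f''(\bar y+sz)\,ds.
\]
If $|y|\le M_0$, these coefficients are bounded independently of $\sigma$, and there is $\tau>0$, depending only on $M_0$ and the data, such that
\begin{equation}\label{E2.6}
\tfrac12\le b\le\tfrac32\quad\text{wherever }|q|\le\tau.
\end{equation}
If $(0,s)\subset I$, testing the second equation with $\psi$ and using coercivity yields
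\begin{equation}\label{E2.7}
\|\psi\|_{L^2(Q_s)}\le C\big(\|z\|_{L^2(Q_s)}+\|\psi(s)\|\big),
\end{equation}
with $C$ independent of $s$ and $\sigma$. Neither \eqref{E2.5} nor \eqref{E2.7} uses \eqref{E2.3}.

Finally, let $\eta(x,t)$ be smooth and vanish for $t$ near the ends of $I$. We test the first equation in \eqref{E2.5} with $\eta\psi$, test the second with $\eta z$, and subtract:
\begin{equation}\label{E2.8}
\int\eta(bz^2-v\psi)=\int z\psi\,\partial_t\eta+\int\ma\nabla\eta\cdot(z\nabla\psi-\psi\nabla z)+\int\eta\psi\,[(c_2-c_1)z+h].
\end{equation}

\section{Stability of stationary controls}\label{S3}

In the first two parts of this section, $\bar u$ is any stationary control of \Pb{} and $I\subset(0,\infty)$ is an open interval of length one. No second-order condition is assumed.

\subsection{Box constraints}

For $j=2$, condition \eqref{E2.3} says that $\bar u=\alpha$ where $\bar\varphi>0$ and $\bar u=\beta$ where $\bar\varphi<0$. The same holds for $(u,\varphi)$. Hence $\varphi v\le0\le\bar\varphi v$, and
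\begin{equation}\label{E3.1}
|v|\le M:=\|\beta-\alpha\|_{L^\infty(Q_\omega)},\qquad -v\psi=|v||\psi|\ge|v||q|\quad\text{a.e. in }Q_I.
\end{equation}
For $X_0=(x_0,t_0)$ let $C_r(X_0)=B_r(x_0)\times(t_0-r^2,t_0+r^2)$. Density points and Lebesgue points refer to these cylinders, for which the Lebesgue differentiation theorem holds.

\begin{theorem}\label{T3.1}
Let $j=2$, and let $(u_k,y_k,\varphi_k)$ be $(0,\sigma_k)$-extremals on $I$ with $\{y_k\}$ bounded in $L^\infty(Q_I)$. If $z_k\to0$ and $\psi_k\to0$ in $L^2(Q_I)$, then $u_k\to\bar u$ in $L^2(\omega\times I)$. If moreover $\sigma_k=0$ for all $k$, then
\[
\big|\{(x,t)\in\omega\times I:u_k(x,t)\ne\bar u(x,t)\}\big|\to0.
\]
\end{theorem}

\begin{proof}
By the interior estimate \eqref{EA.2}, $z_k$ and $\psi_k$ are continuous and tend to zero locally uniformly in $Q_I$. The local energy inequality gives $\nabla z_k\to0$ in $L^2_{\rm loc}(Q_I)$. Thus $v_k\to0$ in distributions, and by boundedness weakly in $L^2(Q_I)$. On each of the sets $\{\bar u=\alpha\}$ and $\{\bar u=\beta\}$ the functions $v_k$ have a fixed sign, so they tend to zero in $L^1$ there.

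It remains to treat, for each $c>0$, the set
\[
S_c=\{(x,t)\in\omega\times I:\alpha+c\le\bar u\le\beta-c\}.
\]
Almost everywhere on $S_c$ we have $\bar\varphi=0$. So $u_k$ is at a bound wherever $\psi_k\ne0$ in $S_c$, and
\[
-v_k\psi_k\ge c|\psi_k|\quad\text{a.e. in }S_c.
\]
Let $\rho$ and $\delta$ be given by Lemma \ref{LA.2}, and let $X_0\in Q_I$ be a density point of $S_c$. By continuity, $\bar\varphi(X_0)=0$. We can therefore choose $r_0$, independent of $k$, such that $\overline{C_{r_0}(X_0)}\subset Q_I$, the coefficients in \eqref{E2.5} satisfy $\frac12\le b\le\frac32$ and $r_0^2|c_i|\le\delta$ in this cylinder, and
\[
|C_r(X_0)\setminus S_c|\le\delta\Big(\frac r{2\rho}\Big)^{n+2}\qquad\forall r\le r_0.
\]
For all large $k$, the inequalities
\begin{equation}\label{E3.2}
|z_k|\le(r/\rho)^2,\qquad|\psi_k|\le(r/\rho)^4\qquad\text{in }C_r(X_0)
\end{equation}
hold with $r=r_0$. Suppose that they hold for some $r\le r_0$. Take $(x_1,t_1)\in C_{r/2}(X_0)$ and put $\ell=r/(2\rho)$, so that $C_{\rho\ell}(x_1,t_1)\subset C_r(X_0)$. The pair
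\[
(\ell^{-2}z_k,\ \ell^{-4}\psi_k)(x_1+\ell x,\ t_1+\ell^2t)
\]
satisfies the hypotheses of Lemma \ref{LA.2}. Hence $|z_k(x_1,t_1)|\le\ell^2$ and $|\psi_k(x_1,t_1)|\le\ell^4$. This is \eqref{E3.2} for $r/2$. By induction, $z_k(X_0)=0$ for all large $k$.

By Lemma \ref{LA.1}, $v_k=0$ a.e. on $\{z_k=0\}$. Thus at almost every point of $S_c$ we have $v_k=0$ for all large $k$. Since $c>0$ is arbitrary, the first assertion follows by dominated convergence.

Now let $\sigma_k=0$. On $\{\varphi_k=\bar\varphi=0\}$ we have $\psi_k=0$ and $b=1$. Two applications of Lemma \ref{LA.1} give $z_k=0$ and then $v_k=0$ a.e. on this set. Let $m(x,t)$ be the smallest positive number among $\bar u-\alpha$ and $\beta-\bar u$. If $\varphi_k\ne0$ and $v_k\ne0$, then $|v_k|\ge m$. Up to a null set, therefore,
\[
\{v_k\ne0\}\subset\{|v_k|\ge m>0\}\cup\{|\psi_k|=|\bar\varphi|>0\}.
\]
The measures of both sets on the right tend to zero, because $v_k$ and $\psi_k$ tend to zero in measure.
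\end{proof}

\begin{theorem}\label{T3.2}
Let $j=2$ and $a_{ij}\in W^{1,\infty}(\Omega)$. There is $\theta>0$, depending only on $n$, $\Lambda$ and $\|\ma\|_{L^\infty}$, such that every $(h,\sigma)$-extremal on $I$ with $|y|\le M_0$ satisfies
\begin{equation}\label{E3.3}
\|u-\bar u\|_{L^2(\omega\times I)}\le C\Big(\frac{\|\varphi-\bar\varphi\|_{L^2(Q_I)}}{1+\sigma}+\|h\|_{L^2(Q_I)}\Big)^\theta.
\end{equation}
The constant $C$ depends on $M_0$ and the data of \Pb, but not on $\bar u$, $I$, $h$ or $\sigma$.
\end{theorem}

\begin{proof}
Let $\delta=\|\psi\|_{L^2(Q_I)}+\|h\|_{L^2(Q_I)}$. We use the parabolic dyadic boxes $R$, their enlargements $R^*$ and the means $\av\cdot_R$ defined before Lemma \ref{LA.3}. Let $r=2^{-k}$ be so small that $r|\nabla a_{ij}|\le1$ and $r^2|c_i|\le1$, and that $q$ oscillates by at most $\tau/2$ on $R^*$ for every box $R$ of side $r$ with $\overline{R^*}\subset Q_I$. By \eqref{E2.2}, this holds for all $r\le r_0$, where $r_0$ depends only on $M_0$ and the data. For such a box there are two cases.

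\emph{Case I: $|q|\le\tau$ on $R^*$.} By \eqref{E2.6} and \eqref{E3.1}, Lemma \ref{LA.4} applies. Since $4+(n+2)/2\le7$, it gives
\begin{equation}\label{E3.4}
\av{|v|}_R\le C(r^{-7}\delta)^\vartheta.
\end{equation}

\emph{Case II: $|q|>\tau$ somewhere in $R^*$.} Then $|q|\ge\tau/2$ on $R$, and \eqref{E3.1} gives $|v|\le M\min\{1,2|\psi|/\tau\}$ there. So \eqref{E3.4} holds again.

Since $\partial\Omega$ is Lipschitz, these boxes cover $Q_I$ up to a set of measure at most $Cr$. Thus
\[
\|v\|^2_{L^2(Q_I)}\le M\|v\|_{L^1(Q_I)}\le Cr+C(r^{-7}\delta)^\vartheta.
\]
If $0<\delta\le r_0^8$, we choose $r\in(\frac12\delta^{1/8},\delta^{1/8}]$ and obtain \eqref{E3.3} with $\theta=\vartheta/16$. If $\delta=0$, we let $r\to0$. If $\delta>r_0^8$, the estimate follows from $|v|\le M$.
\end{proof}

\subsection{Pointwise $L^2$-constraints}

\begin{theorem}\label{T3.3}
Let $j=1$ and $\omega=\Omega$. Then the conclusion of Theorem \ref{T3.2} holds with an absolute constant $\theta>0$, without further assumptions on the $a_{ij}$.
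\end{theorem}

\begin{proof}
If $\bar\varphi(t)\ne0$, then \eqref{E2.3} gives $\bar u(t)=-\gamma(t)\bar\varphi(t)/\|\bar\varphi(t)\|$. Omitting $t$, we get
\[
(\bar\varphi,v)=\frac{\|\bar\varphi\|}{\gamma}\big(\gamma^2-(\bar u,u)\big)\ge\frac{\|\bar\varphi\|}{2\gamma}\|v\|^2.
\]
In the same way, $-(\varphi,v)\ge\|\varphi\|\|v\|^2/(2\gamma)$. Put $M=2\|\gamma\|_{L^\infty(0,\infty)}$ and
\[
w(t)=\|v(t)\|^2/M,\qquad\Psi(t)=\|\psi(t)\|,\qquad F(t)=\|h(t)\|.
\]
Then $w\le\|v\|\le M$. Adding the two inequalities gives
\begin{equation}\label{E3.5}
-(v,\psi)\ge w\max\{\Psi,\|q\|\}\quad\text{a.e. in }I.
\end{equation}
We use Lemma \ref{LA.3} with $d=0$, so that the boxes are time intervals of length $r^2$. Let $R_0$ be such an interval with $\overline{R_0^*}\subset I$. We take $r=r_{R_0}$ so small that $r^2|c_i|\le1$ and that $q(x,\cdot)$ oscillates by at most $\tau/2$ on $R_0^*$ for every $x$.

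\emph{Case I: $|q|\le\tau$ on $\Omega\times R_0^*$.} Let $R\subset R_0$ have length $\ell=r_R^2$, and put $e=e^*(R)$. Take a cutoff function $\zeta(t)$ supported in the interior of $R^*$, with $\zeta=1$ on $R$ and $|\zeta'|\le C/\ell$. Let $\|\cdot\|_*$ be the norm of $L^2(\Omega\times R^*)$ divided by $\sqrt\ell$. Then $\|\psi\|_*\le C\ell^2e$ and $\|h\|_*\le Ce$. From \eqref{E2.8} with $\eta=\zeta^2$, \eqref{E2.6} and \eqref{E3.5} we get
\[
\tfrac12\|\zeta z\|_*^2+\av{w\Psi}_R\le C\ell e\|\zeta z\|_*+C\ell^2e^2.
\]
This proves \eqref{EA.3} and $\|\zeta z\|_*\le C\ell e$. The Neumann realization of $A_0$ is self-adjoint, and $\zeta\psi$ has compact support in time. Therefore
\[
\|\partial_t(\zeta\psi)\|_*\le\|(-\partial_t+A_0)(\zeta\psi)\|_*=\|\zeta(bz-c_2\psi)-\zeta'\psi\|_*\le C\ell e.
\]
Since $|\Psi'|\le\|\partial_t\psi\|$, Poincar\'e's inequality gives \eqref{EA.4}. All constants in this paragraph are absolute.

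By maximal regularity, $z$ and $\psi$ belong to $H^1_{\rm loc}(I;L^2(\Omega))\cap L^2_{\rm loc}(I;D(A))$. For almost every $t\in R_0$ with $\psi(t)=0$ we thus have $\partial_t\psi(t)=0$, and hence $z(t)=0$. Repeating the argument gives $v(t)=-h(t)$. So $w\le\min\{M,F\}$ a.e. on $R_0\cap\{\Psi=0\}$. Together with Lemma \ref{LA.3}, this yields $\av w_{R_0}\le Ce^*(R_0)^\vartheta$.

\emph{Case II: $|q|>\tau$ somewhere in $\Omega\times R_0^*$.} Then $\|q(t)\|_{L^\infty(\Omega)}\ge\tau/2$ for $t\in R_0$. By \eqref{E2.2} and the Lipschitz regularity of $\Omega$, we have $\|q(t)\|\ge\tau'$, with $\tau'>0$ depending only on $\tau$ and the data. Now \eqref{E3.5} gives $w\le M\min\{1,\Psi/\tau'\}$, and the same bound for $\av w_{R_0}$ follows.

We have obtained \eqref{E3.4} with $w$ in place of $|v|$. Summing over the intervals and choosing $r$ as in Theorem \ref{T3.2} completes the proof.
\end{proof}

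\subsection{Local solutions and perturbed data}

\begin{theorem}\label{T3.4}
Let $j=2$, or let $j=1$ and $\omega=\Omega$. Then every $L^2$ local solution of \Pb{} is a strong local solution.
\end{theorem}

\begin{proof}
Suppose that $\bar u$ is an $L^2$ local solution, but that there are admissible $\tilde u_k$ with $y_{\tilde u_k}\to\bar y$ in $L^\infty(Q)$ and $J(\tilde u_k)<J(\bar u)$. In particular $J(\bar u)>0$. By Theorem \ref{T2.4}(ii), the set of admissible states is compact in $L^\infty(Q)\cap L^2(Q)$. Hence $0<\delta_k:=\|y_{\tilde u_k}-\bar y\|^2_{L^2(Q)}\to0$. For the same reason, the functional
\[
J_k(u)=J(u)+J(\bar u)\Big[\big(\delta_k^{-1}\|y_u-\bar y\|_{L^2(Q)}^2-1\big)^+\Big]^2
\]
has a minimizer $u_k$ in $\uad^j$. From $J_k(u_k)\le J(\tilde u_k)<J(\bar u)$ we get
\[
J(u_k)<J(\bar u)\qquad\text{and}\qquad\|y_{u_k}-\bar y\|^2_{L^2(Q)}<2\delta_k.
\]
The functional $J_k$ is of class $C^1$. Its first-order condition says that $u_k$ is the control of a $(0,\sigma_k)$-extremal on $(0,\infty)$ for some $\sigma_k\ge0$. Letting $s\to\infty$ in \eqref{E2.7} gives $\psi_k\to0$ in $L^2(Q)$. By Theorem \ref{T3.1} or \ref{T3.3}, together with \eqref{E2.1}, we have $u_k\to\bar u$ in $L^2(Q_\omega)$. This contradicts the local optimality of $\bar u$.
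\end{proof}

\begin{corollary}\label{C3.5}
Assume the hypotheses of Theorem \ref{T3.2} or \ref{T3.3}, and let $\bar u$ satisfy \eqref{E2.4}. Replace $(y_0,g)$ by $(y_0+\xi,g+h)$, where $\xi$ and $h$ lie in the unit balls of $L^\infty(\Omega)$ and $L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$. If $\delta=\|\xi\|+\|h\|_{L^2(Q)}$ is small enough, then every minimizer $u$ of the perturbed cost on $\mathcal N_\varepsilon$ is a local solution of the perturbed problem, and
\[
\sup_{s\ge0}\|u-\bar u\|_{L^2(\omega\times(s,s+1))}\le C\delta^{\theta/2}.
\]
\end{corollary}

\begin{proof}
By the energy estimate, the perturbation changes the state of any admissible control by at most $C\delta$ in $L^2(Q)$, and so it changes the cost by at most $C\delta$. Thus \eqref{E2.4} gives $\|y_u-\bar y\|_{L^2(Q)}\le C\sqrt\delta$. By compactness of the set of states, $\|y_u-\bar y\|_{L^\infty(Q)}<\varepsilon$ for small $\delta$. Hence $u$ is a local solution of the perturbed problem and defines an $(h,0)$-extremal with $\|z\|_{L^2(Q)}\le C\sqrt\delta$. Now apply \eqref{E2.7} and \eqref{E3.3}.
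\end{proof}

There is no corresponding result for perturbations of $y_d$ in $L^2(Q)\cap L^\infty(Q)$. To see this, take admissible controls $u_k$ that converge weakly but not strongly, and the targets $y_d=y_{u_k}$.

\section{Approximation by finite horizon problems}\label{S4}

For $0<T<\infty$ we consider
\[
\PbT\qquad\min J_T(u):=\frac12\int_{Q_T}(y_u-y_d)^2\,dx\,dt,
\]
where $u$ ranges over the restrictions of $\uad^j$ to $\omega\times(0,T)$. We denote by $\hat u\in\uad^j$ the extension of $u$ by zero. The adjoint state of \PbT{} vanishes at $t=T$. It is obtained from Theorem \ref{T2.4}(iii) with $G=(y_{\hat u}-y_d)\chi_{(0,T)}$, and so it is bounded uniformly in $T$. A control is stationary for \PbT{} if it satisfies \eqref{E2.3} on $(0,T)$ with this adjoint state. All local and global solutions are stationary.

\begin{theorem}\label{T4.1}
Let $j=2$, or let $j=1$ and $\omega=\Omega$. Let $T_k\to\infty$, and let $u_k$ be stationary for the horizon $T_k$. If $\hat u_k\rightharpoonup\bar u$ in $L^2(Q_\omega)$, as is always the case along a subsequence, then $\bar u$ is stationary for \Pb{} and
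\[
\|\hat u_k-\bar u\|_{L^2(Q_\omega)}\to0.
\]
If $j=2$, then for every $S<\infty$ we also have
\[
\big|\{(x,t)\in\omega\times(0,S):u_k(x,t)\ne\bar u(x,t)\}\big|\to0.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{T2.4}(ii), $\|z_k\|_{L^2(Q_{T_k})}\to0$. Since $\psi_k(T_k)=-\bar\varphi(T_k)\to0$ in $L^2(\Omega)$, estimate \eqref{E2.7} gives $\|\psi_k\|_{L^2(Q_{T_k})}\to0$. We can therefore pass to the limit in
\[
\int_0^{T_k}\!\!\int_\omega\varphi_k(u-u_k)\,dx\,dt\ge0,\qquad u\in\uad^j,
\]
and conclude that $\bar u$ is stationary. The remaining assertions follow from \eqref{E2.1} and from Theorem \ref{T3.1} or \ref{T3.3}, applied on each interval $(m,m+1)$.
\end{proof}

We next obtain a rate for the family of local solutions constructed in \cite[Section 4]{CJ}.

\begin{theorem}\label{T4.2}
Let $j=2$ and $a_{ij}\in W^{1,\infty}(\Omega)$, or let $j=1$ and $\omega=\Omega$. Let $\bar u$ satisfy \eqref{E2.4}. Let $u_T$ minimize $J_T$ among the admissible controls with $\|y_u-\bar y\|_{L^\infty(Q_T)}\le\varepsilon$. Then there are $T^*$, $C$ and $\mu>0$ such that, for $T\ge T^*$, the control $u_T$ is a strong local solution of \PbT{} and
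\begin{equation}\label{E4.1}
\|u_T-\bar u\|_{L^2(\omega\times(0,S))}\le Ce^{-\mu(T-S)}E(T)^\theta\qquad\forall S\in[1,T].
\end{equation}
Here $E(T)=\|y_{u_T}(T)-\bar y(T)\|+\|\bar\varphi(T)\|$, which tends to zero as $T\to\infty$.
\end{theorem}

\begin{proof}
By Theorem \ref{T2.4}(ii), $u_T$ exists, and every weak limit point of $\hat u_T$ as $T\to\infty$ lies in $\mathcal N_\varepsilon$ and has cost at most $J(\bar u)$. By \eqref{E2.4}, its state is $\bar y$. Hence $y_{\hat u_T}\to\bar y$ in $L^\infty(Q)$, and $E(T)\to0$. We choose $T^*\ge1$ so that $z=y_{u_T}-\bar y$ satisfies $|z|\le\varepsilon/2$ for $T\ge T^*$. Then $u_T$ is a strong local solution. Let $\varphi_T$ be its adjoint state, and $\psi=\varphi_T-\bar\varphi$.

We need an elementary expansion. Let $y_1,y_2$ be admissible states that have the same control on $(s,T')$, where $T'\le\infty$. Let $\varphi_1$ be the adjoint state of $y_1$ for the horizon $T'$, and put $w=y_2-y_1$. By monotonicity of $f$, on $\Omega\times(s,T')$ we have $\|w\|_{L^\infty}\le\|w(s)\|_{L^\infty(\Omega)}$ and $\|w\|_{L^2}\le C\|w(s)\|$. Integration by parts gives
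\begin{align}
\frac12\int_s^{T'}\big(\|y_2-y_d\|^2-\|y_1-y_d\|^2\big)\,dt
&=(\varphi_1(s),w(s))+\int_s^{T'}\!\!\!\int_\Omega\Big(\frac{w^2}2-\varphi_1[f(y_2)-f(y_1)-f'(y_1)w]\Big)\notag\\
&\le(\varphi_1(s),w(s))+C\|w(s)\|^2.\label{E4.2}
\end{align}

Fix $s\in(0,T)$. Let $u^1$ be equal to $u_T$ on $(0,s)$ and to $\bar u$ on $(s,\infty)$. Let $u^2$ be equal to $\bar u$ on $(0,s)$ and to $u_T$ on $(s,T)$. By the $L^\infty$ bound above, both states stay within $\varepsilon$ of $\bar y$. From \eqref{E2.4} and the optimality of $u_T$,
\[
\frac\kappa2\|z\|^2_{L^2(Q_s)}\le J(u^1)-J(\bar u)+J_T(u^2)-J_T(u_T).
\]
On the right, the integrals over $(0,s)$ cancel. By \eqref{E4.2}, what remains is at most $-(\psi(s),z(s))+C\|z(s)\|^2$. In view of \eqref{E2.7}, the $C^1$ function
\[
H(s)=\|z\|^2_{L^2(Q_s)}+\|\psi\|^2_{L^2(Q_s)}
\]
satisfies $H\le C_0H'$ on $[0,T]$, with $C_0$ independent of $T$. Therefore
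\[
H(s)\le e^{-(T-s)/C_0}H(T)\le C_0e^{-(T-s)/C_0}E(T)^2.
\]
With $\mu=\theta/(2C_0)$, estimate \eqref{E3.3} now gives
\[
\|u_T-\bar u\|_{L^2(\omega\times(s-1,s))}\le Ce^{-\mu(T-s)}E(T)^\theta\qquad\forall s\in[1,T].
\]
We add these bounds for $s=1$ and for those of $s=S,S-1,\dots$ that are at least $1$. This proves \eqref{E4.1}.
\end{proof}

For $j=1$, the hypothesis $\omega=\Omega$ cannot be dropped.

\begin{theorem}\label{T4.3}
Let $\Omega$ be connected, let $a_{ij}\in W^{1,\infty}(\Omega)$, and suppose that $\Omega\setminus\omega$ contains a ball. Take $j=1$, $f=0$, $g=0$, $y_0=0$ and $\gamma(t)=2^{-\lfloor t\rfloor}$. There is $y_d\in L^2(Q)\cap L^\infty(Q)$ such that
\[
J(u)=J(0)+\tfrac12\|y_u\|^2_{L^2(Q)}\qquad\forall u\in\uad^1,
\]
so that $\bar u=0$ is the unique solution of \Pb, while the unique solutions $u_k$ for the horizons $k\in\mathbb N$ satisfy
\[
\lim_{k\to\infty}\|\hat u_k-\bar u\|_{L^2(Q_\omega)}=\|\gamma\|_{L^2(0,\infty)}>0.
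\]
\end{theorem}

\begin{proof}
Let $D_0=\{\xi\in D(A):\xi=0\text{ a.e. in }\omega\}$. Every state satisfies
\begin{equation}\label{E4.3}
(y_u(t),\xi)=-\int_0^t(y_u(s),A\xi)\,ds\qquad\forall\xi\in D_0.
\end{equation}
Fix a smooth function $\phi\ge0$, $\phi\not\equiv0$, with compact support in the given ball. Then $\phi\in D_0$ and $A\phi\in L^\infty(\Omega)$. For $T\in\mathbb N$ and $\epsilon>0$, let $u^\epsilon$ be the admissible control that minimizes
\begin{equation}\label{E4.4}
\tfrac12\|y_u\|^2_{L^2(Q_T)}-\epsilon(y_u(T),\phi).
\end{equation}
Put $Y_\epsilon=y_{u^\epsilon}/\epsilon$, and let $\Phi_\epsilon$ solve $-\Phi_\epsilon'+A\Phi_\epsilon=Y_\epsilon$ with $\Phi_\epsilon(T)=-\phi$. The pair $(u^\epsilon,\Phi_\epsilon)$ satisfies \eqref{E2.3}. Hence $\|u^\epsilon(t)\|_{L^2(\omega)}=\gamma(t)$ for almost every $t$ outside
\[
Z_\epsilon=\{t\in(0,T):\Phi_\epsilon(t)=0\text{ a.e. in }\omega\}.
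\]
In Steps 1--4 we show that $|Z_\epsilon|\to0$ as $\epsilon\to0$, for fixed $T$.

\emph{Step 1: The limit $\epsilon\to0$.} Let $\mathcal R\subset L^2(Q_T)$ be the set of admissible states. It is closed, convex and symmetric. By \eqref{E4.3}, $Y_\epsilon$ is the projection of $-A\phi$ onto $\epsilon^{-1}\mathcal R$. These sets increase as $\epsilon$ decreases, so $Y_\epsilon$ converges in $L^2(Q_T)$ to the projection $Y$ of $-A\phi$ onto the closed linear span of $\mathcal R$. A small positive constant control gives $(y_u(T),\phi)>0$ by the strong maximum principle. Thus $A\phi$ is not orthogonal to $\mathcal R$, and $Y\ne0$. Also, $Y$ satisfies \eqref{E4.3}.

By maximal regularity, $\Phi_\epsilon\to\Phi$ in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A))$, and $Y=-\Phi'+A\Phi$. Moreover,
\[
\int_0^T\gamma\|\Phi_\epsilon\|_{L^2(\omega)}\,dt=-\int_0^T\!\!\int_\omega\Phi_\epsilon u^\epsilon\,dx\,dt=-\epsilon\int_0^T(Y_\epsilon,Y_\epsilon+A\phi)\,dt\to0.
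\]
Hence $\Phi\in L^2(0,T;D_0)$.

\emph{Step 2: $Y$ is analytic in time.} With the inner product $(A\xi,A\xi')$, the space $D_0$ is a Hilbert space compactly embedded in $L^2(\Omega)$. It has an orthogonal basis $\{e_i\}$, orthonormal in $L^2(\Omega)$, such that $(Ae_i,A\xi)=\lambda_i^2(e_i,\xi)$ for all $\xi\in D_0$, with $\lambda_i\ge\lambda_1>0$. Insert $Y=-\Phi'+A\Phi$ and $\xi=e_i$ in \eqref{E4.3} and differentiate. The function $\pi_i=(\Phi,e_i)$ is found to satisfy $\pi_i''=\lambda_i^2\pi_i$. Thus
\[
\pi_i(t)=\kappa_i^-e^{-\lambda_it}+\kappa_i^+e^{-\lambda_i(T-t)},\qquad|\kappa_i^\pm|\le C\lambda_i^{1/2}\|\pi_i\|_{L^2(0,T)}.
\]
The series $\sum_i\pi_i(t)e_i$ therefore converges in $D_0$, locally uniformly in the strip $0<\operatorname{Re}t<T$. It follows that $Y:(0,T)\to L^2(\Omega)$ is analytic.

\emph{Step 3: The set $Z=\{t\in(0,T):Y(t)\in D_0\}$ is countable.} Otherwise it has an accumulation point in $(0,T)$. Put $G(s,t)=(Y(s),Y(t))$. For $s,t\in Z$, identity \eqref{E4.3} gives
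\[
\partial_sG(s,t)=-(Y(s),AY(t))=-(AY(s),Y(t))=\partial_tG(s,t).
\]
By analyticity in each variable, $\partial_sG=\partial_tG$ on $(0,T)^2$. Hence $G(s,t)=\|Y(\frac{s+t}2)\|^2$. For $t\in Z$, \eqref{E4.3} shows that $G(s,t)\to0$ as $s\to0$, so $Y(t/2)=0$. Analyticity gives $Y\equiv0$, contrary to Step 1.

\emph{Step 4: $|Z_\epsilon|\to0$.} Let $0\le m<T$ be an integer and $\zeta\in C_c^\infty(m,m+1)$. For small $s$, the differences
\[
z=Y_\epsilon(\cdot+s)-Y_\epsilon,\qquad\psi=\Phi_\epsilon(\cdot+s)-\Phi_\epsilon,\qquad v=\epsilon^{-1}\big(u^\epsilon(\cdot+s)-u^\epsilon\big)\chi_\omega
\]
satisfy \eqref{E2.5} with $b=1$, $c_1=c_2$ and $h=0$. As $\gamma$ is constant on $(m,m+1)$, \eqref{E2.3} gives $(v,\psi)\le0$ on the support of $\zeta$. By \eqref{E2.8} with $\eta=\zeta^2$,
\[
\|\zeta z\|_{L^2(Q_T)}\le2\|\zeta'\psi\|_{L^2(Q_T)}\le C|s|.
\]
So $Y_\epsilon'$ is bounded in $L^2(Q_{I'})$ for each compact interval $I'\subset(m,m+1)$.

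The functions $\Phi_\epsilon$ and $Y_\epsilon$ have one time derivative and two space derivatives in $L^2_{\rm loc}$, and these derivatives vanish a.e. on the zero set of the function. Hence $Y_\epsilon=0$, and then $u^\epsilon=0$, a.e. in $\omega\times Z_\epsilon$. For almost every $t\in Z_\epsilon$ we thus have $Y_\epsilon(t)\in D_0$ and $AY_\epsilon(t)=-Y_\epsilon'(t)$.

Suppose that $|Z_{\epsilon_i}\cap I'|\ge c>0$ along a sequence $\epsilon_i\to0$. We may assume that $Y_{\epsilon_i}(t)\to Y(t)$ in $L^2(\Omega)$ for almost every $t$. By Chebyshev's inequality there is $L$ such that the sets
\[
\{t\in Z_{\epsilon_i}\cap I':\|AY_{\epsilon_i}(t)\|\le L\}
\]
have measure at least $c/2$. The points lying in infinitely many of them form a set of measure at least $c/2$. By weak compactness in $D_0$, almost all these points belong to $Z$. This contradicts Step 3. As $m$ and $I'$ were arbitrary, $|Z_\epsilon|\to0$.

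\emph{Step 5: The target.} For $T=k$, choose $0<\epsilon_k\le2^{-k}$ with $|Z_{\epsilon_k}|\le1/k$. Take $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\zeta(0)=1$, and set
\[
\epsilon(t)=\sum_{k\ge1}\epsilon_k\zeta(t-k),\qquad y_d=\epsilon'(t)\phi-\epsilon(t)A\phi.
\]
By \eqref{E4.3}, $\int_{Q_T}y_uy_d=\epsilon(T)(y_u(T),\phi)$ for every $T$. Letting $T\to\infty$ gives the formula for $J$. For $T=k$, the cost differs from \eqref{E4.4} with $\epsilon=\epsilon_k$ by a constant. Hence $\|u_k(t)\|_{L^2(\omega)}=\gamma(t)$ on $(0,k)$ outside a set of measure at most $1/k$, and the theorem follows.
\end{proof}

\appendix
\section{Local estimates for the difference system}\label{SA}

In this appendix we consider local weak solutions of
\begin{equation}\label{EA.1}
\left\{\begin{array}{l}
\partial_tz+A_0z+c_1z=v+h,\qquad-\partial_t\psi+A_0\psi+c_2\psi=bz,\\[2pt]
\frac12\le b\le\frac32,\qquad|v|\le M,\qquad v\psi\le0.
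\end{array}\right.
\end{equation}
Constants may depend on $n$, $\Lambda$ and $\|\ma\|_{L^\infty}$. Identity \eqref{E2.8} holds for every smooth $\eta$ with compact support. Replacing $(z,\psi)$ by $(r^{-2}z,r^{-4}\psi)(x_0+rx,t_0+r^2t)$ preserves \eqref{EA.1}. It multiplies $c_1$ and $c_2$ by $r^2$, and does not change the size of $\ma$, $b$, $v$ or $h$.

We write $C_r=C_r(0,0)$ and use the De Giorgi--Nash estimate \cite[Sections III.8 and III.10]{LSU}: there is $\mu_1>0$ such that every weak solution of $\pm\partial_tw+A_0w=G$ in $C_1$ satisfies
\begin{equation}\label{EA.2}
\|w\|_{C^{0,\mu_1}(C_{3/4})}\le C\big(\|w\|_{L^2(C_1)}+\|G\|_{L^\infty(C_1)}\big).
\end{equation}

\begin{lemma}\label{LA.1}
Let $w$ be a weak solution of $\pm\partial_tw+A_0w=G$ in an open set, with $G\in L^\infty_{\rm loc}$. Then $G=0$ a.e. on $\{w=0\}$.
\end{lemma}

\begin{proof}
Let $X_0$ be a density point of $\{w=0\}$ and a Lebesgue point of $G$. Put $m(r)=r^{-2}\sup_{C_r(X_0)}|w|$. As $r\to0$, every point of $C_{r/2}(X_0)$ lies within parabolic distance $o(r)$ of a zero of $w$. The rescaled form of \eqref{EA.2} gives $m(r/2)\le o(1)(m(r)+1)$, and so $m(2^{-k})\to0$.

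Thus $w_k=4^kw(x_0+2^{-k}x,t_0+4^{-k}t)$ tends to zero uniformly in $C_1$. By the energy inequality, $\nabla w_k\to0$ in $L^2_{\rm loc}(C_1)$. The right-hand sides of the equations for $w_k$ therefore tend to zero in distributions. They also tend to $G(X_0)$ in $L^1(C_1)$.
\end{proof}

\begin{lemma}\label{LA.2}
For all $c,M>0$ there are $\rho\ge4$ and $\delta\in(0,1]$ with the following property. Let \eqref{EA.1} hold in $C_\rho$ with $h=0$, $|c_i|\le\delta$, $|z|\le4$ and $|\psi|\le16$. Suppose that $-v\psi\ge c|\psi|$ outside a set of measure at most $\delta$. Then $|z(0,0)|\le1$ and $|\psi(0,0)|\le1$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $c$ and $M$, but not on $\rho$ or $\delta$. Take a cutoff function $0\le\zeta\le1$, equal to $1$ on $C_1$ and supported in $B_\rho\times(-\sqrt\rho,\sqrt\rho)$, with $|\nabla\zeta|\le C/\rho$ and $|\partial_t\zeta|\le C/\sqrt\rho$. Since $n\le3$, the measure $V\ge1$ of its support is at most $C\rho^{7/2}$. Put
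\[
\mathcal E=\int\zeta^8(z^2+|\psi|).
\]
Since $\psi^2\le16|\psi|$, we also have $\int\zeta^8(\psi^2+|z\psi|)\le C\mathcal E$. Testing the two equations with $\zeta^6z$ and $\zeta^6\psi$, and using the pointwise bounds, we get
\[
\int\zeta^6(|\nabla z|^2+|\nabla\psi|^2)\le C\int\zeta^4(|z|+|\psi|)\le C(\mathcal EV)^{1/2}.
\]
Now take $\eta=\zeta^8$ in \eqref{E2.8}. The left-hand side is at least $\min\{\frac12,c\}\mathcal E-16c\delta$. By H\"older's inequality and the boundedness of $z\psi$, we have $\int\zeta^7|z\psi|\le C\mathcal E^{7/8}V^{1/8}$. Hence
\[
\mathcal E\le C\rho^{-1/2}\mathcal E^{7/8}V^{1/8}+C\rho^{-1}\mathcal E^{3/4}V^{1/4}+C\delta V.
\]
Young's inequality gives
\[
\mathcal E\le C(\rho^{-4}+\delta)V\le C(\rho^{-1/2}+\delta\rho^{7/2}).
\]
This becomes as small as we wish if we choose first $\rho$ large and then $\delta$ small. On the other hand, \eqref{EA.2} gives a H\"older bound for $z$ and $\psi$ near the origin that is independent of $\rho$ and $\delta$. So $|z(0,0)|>1$ or $|\psi(0,0)|>1$ would imply a fixed positive lower bound for $\mathcal E$.
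\end{proof}

For the quantitative estimates we need some notation. Let $d\ge0$ be an integer. A \emph{box} of generation $k\ge0$ and side $r=r_R=2^{-k}$ is a set
\[
R=\prod_{i=1}^d[m_ir,(m_i+1)r)\times[m_0r^2,(m_0+1)r^2)\subset\mathbb R^d\times\mathbb R,\qquad m_0,\dots,m_d\in\mathbb Z.
\]
Each box has $2^{d+2}$ children in the next generation. Two boxes of one generation are \emph{neighbors} if none of their indices differ by more than one. The union of the $3^{d+1}$ neighbors of $R$, including $R$, is denoted by $R^*$. We write $\av w_R$ for the mean of $w$ over $R$, and $E_kw$ for the function equal to $\av w_R$ on each box $R$ of generation $k$.

If the indices of two boxes of one generation differ by at most two, their parents are neighbors. In particular, $R\subset R'$ implies $R^*\subset(R')^*$. Also, every box $P$ has a grandchild $P'$ with $(P')^*\subset P$.

\begin{lemma}\label{LA.3}
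Let $R_0$ be a box, let $\Psi,F\in L^2(R_0^*)$, and let $w:R_0\to[0,M]$ be measurable. Put
\[
e(R)=\av{r_R^{-8}\Psi^2+F^2}_R^{1/2},\qquad e^*(R)=\max\{e(R'):R'\text{ is a neighbor of }R\}.
\]
Suppose that there is $L\ge1$ such that, for every $k$, every box $R\subset R_0$ of generation $k$ and every $l\ge0$,
\begin{align}
\av{w|\Psi|}_R&\le Lr_R^4\,e^*(R)^2,\label{EA.3}\\
\av{|\Psi-E_{k+l}\Psi|^2}_R^{1/2}&\le L2^{-l}r_R^4\,e^*(R).\label{EA.4}
\end{align}
Then there are $C$ and $\vartheta\in(0,1)$, depending only on $d$ and $L$, such that
\[
\av{w\chi_{\{\Psi\ne0\}}}_{R_0}\le CM^{1-\vartheta}e^*(R_0)^\vartheta.
\]
\end{lemma}

\begin{proof}
Dividing $w$, $\Psi$ and $F$ by $M$, we may assume $M=1$. Put $D=2^{5+d/2}$. Passing to a child multiplies $e$ by at most $D$. By the observation on parents,
\begin{equation}\label{EA.5}
e^*(R')\le De^*(R)\quad\text{if $R,R'\subset R_0$ and $R'$ is a neighbor of a child of $R$.}
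\end{equation}
The exponent $\vartheta$ will be fixed at the end. Until then we only assume $D^\vartheta\le\sqrt2$.

Fix $s>0$ and replace $w$ by $w\chi_{\{|\Psi|>s\}}$, which preserves \eqref{EA.3}. Then
\begin{equation}\label{EA.6}
\av w_R\le\min\{1,\ r_R^4e^*(R)/s\}.
\end{equation}
Hence there is a least finite number $N$ such that
\begin{equation}\label{EA.7}
\av w_R\le Ne^*(R)^\vartheta\qquad\text{for all boxes }R\subset R_0.
\end{equation}
It suffices to bound $N$ in terms of $d$ and $L$, and then let $s\to0$. To do so, we find in every box a fixed proportion of subboxes on which the mean of $w$ is smaller than \eqref{EA.7} allows.

\emph{Step 1: One subbox with small mean.} We claim that there are $l\ge1$ and $C_1\ge1$, depending only on $d$ and $L$, with the following property. If $\lambda>0$ and a box $R\subset R_0$ of generation $k$ and side $r$ satisfies
\[
e^*(R)\le D\lambda,\qquad\av{\Psi^2}_R^{1/2}\ge r^4\lambda/2,
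\]
then some box $H\subset R$ of generation $k+l$ satisfies
\begin{equation}\label{EA.8}
\av w_H\le C_1\lambda+\tfrac14N\lambda^\vartheta.
\end{equation}
Choose $l_0\ge1$ with $LD2^{-l_0}\le1/4$. By \eqref{EA.4}, $|E_{k+l_0}\Psi|\ge r^4\lambda/4$ on at least one subbox of generation $k+l_0$. With $\kappa_1=2^{-(d+2)l_0-2}$, it follows that
\[
\av{|E_{k+l}\Psi|}_R\ge\av{|E_{k+l_0}\Psi|}_R\ge\kappa_1r^4\lambda\qquad\forall l\ge l_0.
\]
By \eqref{EA.5} and \eqref{EA.7}, we have $E_{k+i+1}w\le N(D^{i+2}\lambda)^\vartheta\le2^{1+i/2}N\lambda^\vartheta$ on $R$. A telescoping sum and \eqref{EA.4} give
\begin{align*}
\av{w|\Psi-E_{k+l}\Psi|}_R&\le\sum_{i\ge l}\av{(E_{k+i+1}w)\,|E_{k+i+1}\Psi-E_{k+i}\Psi|}_R\\
&\le\sum_{i\ge l}2^{1+i/2}N\lambda^\vartheta\,LD2^{-i}r^4\lambda\le7LD2^{-l/2}N\lambda^{1+\vartheta}r^4.
\end{align*}
Let $H\subset R$ be a box of generation $k+l$ on which the mean of $w$ is least. Using \eqref{EA.3}, we get
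\[
\kappa_1r^4\lambda\,\av w_H\le\av{w|E_{k+l}\Psi|}_R\le LD^2r^4\lambda^2+7LD2^{-l/2}N\lambda^{1+\vartheta}r^4.
\]
The claim follows if we fix $l\ge l_0$ with $7LD2^{-l/2}\le\kappa_1/4$ and put $C_1=LD^2/\kappa_1$.

\emph{Step 2: Many such subboxes.} Put $\kappa_2=\frac14\,3^{-d-1}4^{-d-2}$, and fix $K\ge D^2$ with $2K^{-2}\le\kappa_2$. Let $P\subset R_0$ be a box with $e^*(P)>0$, and set $\lambda=Ke^*(P)$. Call a box $R\subset P$ \emph{tame} if $e^*(R')\le D\lambda$ whenever $R\subset R'\subset P$. We define two families:
\begin{align*}
\mathcal G&=\{R\subset P\text{ tame}:\av w_R\le\lambda\ \text{ or }\ \av{\Psi^2}_R^{1/2}\ge r_R^4\lambda/2\},\\
\mathcal B&=\{R\subset P:\av{F^2}_R\ge\lambda^2/2\}.
\end{align*}
Let $P'$ be a grandchild of $P$ with $(P')^*\subset P$. We show that the sets $R^*$ with $R\in\mathcal G\cup\mathcal B$ cover $P'$. Take $X\in P'$, and let $P=P_0\supset P_1\supset\cdots$ be the boxes of successive generations that contain $X$.

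If $e^*(P_i)\le\lambda$ for all $i$, then all $P_i$ are tame. By \eqref{EA.6}, $P_i\in\mathcal G$ for large $i$.

Otherwise, let $i$ be the first index with $e^*(P_i)>\lambda$. By \eqref{EA.5} and $K\ge D^2$, we have $i\ge3$. Some neighbor $R$ of $P_i$ satisfies $e(R)>\lambda$. Then $X\in R^*$ and $R\subset(P')^*\subset P$. For $1\le m\le i$, the box containing $R$ in the generation of $P_m$ is a neighbor of $P_m$. By \eqref{EA.5}, its value of $e^*$ is at most $De^*(P_{m-1})\le D\lambda$. Since also $e^*(P)\le\lambda$, the box $R$ is tame. Finally, $e(R)>\lambda$ implies $R\in\mathcal G\cup\mathcal B$.

The enlargements of the maximal boxes of $\mathcal G$ and of $\mathcal B$ still cover $P'$. These maximal boxes therefore have total measure at least $3^{-d-1}|P'|=4\kappa_2|P|$. Those of $\mathcal B$ are disjoint, so their total measure is at most
\[
2\lambda^{-2}\int_PF^2\le2K^{-2}|P|\le\kappa_2|P|.
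\]
Hence we can select finitely many disjoint boxes of $\mathcal G$ with total measure at least $\kappa_2|P|$. Each of them contains a box $H$, finer by $l$ generations, that satisfies \eqref{EA.8}. This follows from Step 1, or by averaging if $\av w_R\le\lambda$. The boxes $H$ fill a proportion at least $\nu=\kappa_22^{-(d+2)l}$ of $P$.

\emph{Step 3: The bound for $N$.} The maximal subboxes of $P$ that meet none of the boxes $H$ form a finite partition of the rest of $P$. The parent of such a subbox strictly contains some $H$. This parent either contains the selected box $R\supset H$, and is then tame, or lies in $R$ and is finer than $R$ by at most $l-1$ generations. In both cases its value of $e^*$ is at most $D^l\lambda$. Thus $e^*\le D^{l+1}\lambda$ on all boxes of the partition. We use \eqref{EA.7} on them and \eqref{EA.8} on the boxes $H$:
\[
\av w_P\le C_1Ke^*(P)+\big(1-\tfrac34\nu\big)(KD^{l+1})^\vartheta Ne^*(P)^\vartheta.
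\]
None of $l$, $C_1$, $K$ and $\nu$ depends on $\vartheta$. We now fix $\vartheta$ so small that $(1-\frac34\nu)(KD^{l+1})^\vartheta\le1-\frac\nu2$. Since $\av w_P\le1$, the first term can be replaced by $\min\{1,C_1Ke^*(P)\}\le C_1Ke^*(P)^\vartheta$. Hence
\[
\av w_P\le\big[C_1K+(1-\tfrac\nu2)N\big]e^*(P)^\vartheta.
\]
By \eqref{EA.6} this also holds if $e^*(P)=0$. The minimality of $N$ gives $N\le2C_1K/\nu$.
\end{proof}

We can now prove the inequality of Kato type announced in the introduction.

\begin{lemma}\label{LA.4}
Let $R_0\subset\mathbb R^n\times\mathbb R$ be a box of side $r$. Let $(z,\psi)$ solve the equations in \eqref{EA.1} in a neighborhood of $\overline{R_0^*}$, with $h\in L^2$. Suppose that the inequalities in \eqref{EA.1} hold in $R_0^*$, and that $r|\nabla a_{ij}|\le1$ and $r^2|c_i|\le1$ there. Then
\[
\av{|v|}_{R_0}\le CM^{1-\vartheta}\av{r^{-8}\psi^2+h^2}_{R_0^*}^{\vartheta/2},
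\]
where $C$ and $\vartheta\in(0,1)$ depend only on $n$, $\Lambda$ and $\|\ma\|_{L^\infty}$.
\end{lemma}

\begin{proof}
Since $\ma$ is Lipschitz, $z$ and $\psi$ have one time derivative and two space derivatives in $L^2_{\rm loc}$ of the interior of $R_0^*$. We check the hypotheses of Lemma \ref{LA.3} with $d=n$, $w=|v|$, $\Psi=\psi$ and $F=h$. They are invariant under the scaling described after \eqref{EA.1}. So we may assume that the box $R\subset R_0$ under consideration has side $1$, and that $|\nabla a_{ij}|\le1$ and $|c_i|\le1$.

Put $e=e^*(R)$, and let $\|\cdot\|_2$ be the norm of $L^2(R^*)$. Then $\|\psi\|_2+\|h\|_2\le Ce$. Take a cutoff function $0\le\zeta\le1$, supported in the interior of $R^*$ and equal to $1$ on $R$. We use \eqref{E2.8} with $\eta=\zeta^4$, and integrate by parts in the term containing $\nabla z$:
\[
-\int\psi\,\ma\nabla\eta\cdot\nabla z=\int z\dv(\psi\,\ma\nabla\eta)\le C\int|z|\big(\zeta^3|\nabla\psi|+\zeta^2|\psi|\big).
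\]
Since $-v\psi=|v\psi|$, this gives
\[
\tfrac12\|\zeta^2z\|_2^2+\int\zeta^4|v\psi|\le C\|\zeta^2z\|_2\big(e+\|\zeta\nabla\psi\|_2\big)+Ce^2.
\]
Testing the second equation with $\zeta^2\psi$ gives $\|\zeta\nabla\psi\|_2^2\le Ce^2+Ce\|\zeta^2z\|_2$. By Young's inequality,
\[
\|\zeta^2z\|_2^2+\|\zeta\nabla\psi\|_2^2+\int\zeta^4|v\psi|\le Ce^2.
\]
This proves \eqref{EA.3}. As $A_0$ is symmetric and independent of $t$, the functions $\partial_t(\zeta^2\psi)$ and $A_0(\zeta^2\psi)$ are orthogonal in $L^2$. Hence
\[
\|\partial_t(\zeta^2\psi)\|_2\le\|(-\partial_t+A_0)(\zeta^2\psi)\|_2\le C\big(\|\zeta^2z\|_2+\|\zeta\nabla\psi\|_2+\|\psi\|_2\big)\le Ce.
\]
Poincar\'e's inequality on the subboxes of side $2^{-l}$ now gives \eqref{EA.4}.

Lemma \ref{LA.3} bounds the mean of $|v|\chi_{\{\psi\ne0\}}$. On $\{\psi=0\}$, the derivatives $\partial_t\psi$, $\nabla\psi$ and $\nabla^2\psi$ vanish a.e. So $z=0$, and in the same way $v=-h$, a.e. on this set. Its contribution to $\av{|v|}_{R_0}$ is at most $\min\{M,e^*(R_0)\}\le M^{1-\vartheta}e^*(R_0)^\vartheta$. Since $e^*(R_0)^2\le3^{n+1}\av{r^{-8}\psi^2+h^2}_{R_0^*}$, the lemma follows.
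\end{proof}

\begin{remark}\label{RA.5}
Lemma \ref{LA.4} is false for every $\vartheta>1/2$. Take $n=1$, $A_0=-\partial_x^2$, $b=1$ and $c_1=c_2=h=0$. Let $\phi'''(x)=(1-|x|)^+$ with $\phi(0)=\phi'(0)=\phi''(0)=0$. For $0<\ell<1$, put $\psi=\ell^4\phi(x/\ell)$ and $z=-\psi''$. Then $\psi$ has the sign of $x$, and $v=\psi''''=-\operatorname{sign}(x)\chi_{\{|x|<\ell\}}$. So \eqref{EA.1} holds with $M=1$. On $R_0=[0,1)^2$ the mean of $|v|$ is $\ell$, whereas $|\psi|\le\ell^2x^2/4$.
\end{remark}

\end{document}
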